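# Exact mean square estimation rates for LTI state space models: least squares and minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact order, in the sample size $N$, of the mean square risk of least squares for every Gaussian linear time-invariant (LTI) state space model with nonsingular noise. An unstable eigenvalue $\lambda$ with a single Jordan block of size $m$ contributes $(\sqrt N|\lambda|^{-N})^{\beta/m}$, where $\beta=1$ if $\lambda$ is real and $\beta=2$ otherwise. For regular, purely unstable systems we also find the exact order of the local minimax risk, which has the same exponential rate. Over the $d\times d$ matrices whose singular values are at least $s>1$, Djehiche and Mazhar proved a minimax lower bound of order $s^{-2N}$. We show that this risk has order $N^{-1}s^{-N}$ for $d=1$, has order $N^{-3/4}s^{-N/2}$ for $d=2$, and is infinite for $d\ge3$.

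The main tools are two-sided small ball estimates for the least singular value of a Gaussian Krylov matrix and an information inequality in which the observed information is inverted before it is averaged.

## 1. Introduction

### 1.1 Statement of the problem

We observe one trajectory $x_1,\dots,x_N\in\mathbb R^d$ of
$$x_{t+1}=Ax_t+w_t,\qquad w_t=B\varepsilon_t,\qquad x_0=0. \tag{1.1}$$
The $\varepsilon_t$ are independent $\mathcal N(0,I_d)$ vectors, $B$ is invertible, and $\Sigma=BB^*$. The least squares estimator of $A$ is
$$\hat A_{\rm LS}=\Big(\sum_{t=1}^{N-1}x_{t+1}x_t^*\Big)S^{-1},\qquad S=\sum_{t=1}^{N-1}x_tx_t^*.$$
With $|\cdot|$ the Frobenius norm, the risk of an estimator and the minimax risk of a class are
$$\mathcal E_2(\hat A,A)=\mathbb E_A|\hat A-A|^2,\qquad \mathcal E_2(\mathcal C)=\inf_{\hat A}\sup_{A\in\mathcal C}\mathcal E_2(\hat A,A).$$
The matrix $B$ is held fixed, so our lower bounds apply even when it is known. We seek the orders of $\mathcal E_2(\hat A_{\rm LS},A)$ and of $\mathcal E_2(\mathcal C_s)$, where $\mathcal C_s=\{A:s_{\min}(A)\ge s\}$.

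### 1.2 Discussion of the related literature

- The closest work is that of Djehiche and Mazhar [7], who introduced the class $\mathcal C_s$. Their Cramér–Rao bound for least squares is $d^2\operatorname{tr}\Sigma/\operatorname{tr}\mathbb ES$, multiplied by a factor at most one. Their van Trees bound is
$$\mathcal E_2(\mathcal C_s)\ge d^2\Big(\sum_{i=0}^{N-2}(N-1-i)(s+\epsilon)^{2i}+2(d+2)^2\epsilon^{-2}\Big)^{-1},\qquad\epsilon>0.$$
For $s>1$ its best order in $N$ is $s^{-2N}$, which they propose as the sharp rate. Lower bounds in probability appear in [8, 15].

- High probability upper bounds for unstable systems are given in [13, 14]. Bounds in expectation for one trajectory are given in [16] for systems without unstable eigenvalues. For stable systems, Zhou and Tu [17] recently obtained bounds matching the central limit theorem up to constants. Limit laws with unit roots go back to [6] and the work cited there.

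- The analysis of an unstable trajectory through $A^{-N}x_N$ goes back to Anderson [2]. Nielsen [10] showed that least squares is inconsistent when an unstable eigenvalue has two independent eigenvectors; see also Phillips and Magdalinos [11]. We use the backward representation found in these works.

- For $d=1$, Le Breton and Pham [9] computed the asymptotic bias of least squares, where the unstable scale $\sqrt N|A|^{-N}$ already appears. Bercu [3] studied scalar large deviations. We know of no corresponding risk formula for general matrices, nor of matching minimax bounds in expectation for unstable systems.

### 1.3 Main contribution

Theorem 2.2 gives the order of $\mathcal E_2(\hat A_{\rm LS},A)$ for **every** $A$ and every invertible $B$. It shows that the Cramér–Rao bound of [7] can have the right order only if $A$ is stable or similar to an orthogonal matrix. For $A=\operatorname{diag}(2,3)$, that bound is $O(9^{-N})$, whereas the risk has order $\sqrt N\,2^{-N}$. For a Jordan block of size $d$ with eigenvalue $\lambda>1$, the order is $(\sqrt N\lambda^{-N})^{1/d}$, so the dimension enters the exponent.

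Theorem 4.2 shows that no estimator improves these exponents, even on a neighbourhood of radius $1/N$. Theorem 4.3 gives the following for $s>1$.

| Dimension | Order of the lower bound in [7] | Order of $\mathcal E_2(\mathcal C_s)$ |
|---|---|---|
| $d=1$ | $s^{-2N}$ | $N^{-1}s^{-N}$ |
| $d=2$ | $s^{-2N}$ | $N^{-3/4}s^{-N/2}$ |
| $d\ge3$ | $s^{-2N}$ | $+\infty$ |

The last row holds for all $s\ge0$ and all $N$. Imposing $\|A\|\le L$, with $L>s>1$, does not restore an exponential rate there: we give an explicit lower bound of order $1/N$ that is free of $B$.

These gaps arise because the risk is dominated by trajectories that fail to grow in some direction. The expected Fisher information does not detect them.

The constants in our two-sided results depend on $(A,B)$ or $(s,B)$ and are not explicit. We do not improve the constants of [7] for stable $A$, and we do not treat $\mathcal E_2(\mathcal C_s)$ when both $d\le2$ and $s\le1$.

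### Frequently used notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $s_{\min}(M)=\min_{|u|=1}|Mu|$. The density of the trajectory is $f_A$.

Constants $c,C>0$, including those implicit in $\lesssim$ and $\simeq$, never depend on $N$. They may depend on $d$, $B$, the order of a moment, and the fixed matrix $A$ or number $s$ in the statement being proved. Unless stated otherwise, $N$ exceeds a threshold with the same dependence.

An eigenvalue is *stable*, *limit stable* or *unstable* according as its modulus is below, equal to or above one. A matrix is *purely unstable* if all its eigenvalues are unstable. It is *regular* if every unstable eigenvalue has geometric multiplicity one.

## 2. General rate for the least squares estimator

Let $X,X_+,W$ have rows $x_t^*,x_{t+1}^*,w_t^*$, for $1\le t\le N-1$. Put $\sigma=s_{\min}(X)$ and $\Delta=\hat A_{\rm LS}-A$, and let $\Pi$ project orthogonally onto the range of $X$. Then
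$$\Delta=W^*XS^{-1},\qquad X\Delta^*=\Pi W,\qquad|\Delta|\le|W|/\sigma. \tag{2.1}$$
We first control $1/\sigma$ through distances between columns, as in smoothed analysis [12].

**Lemma 2.1.** *For a unit vector $e$, let $\tau_e=\operatorname{dist}(Xe,X(e^\perp))$. For every $A$, $p\ge1$ and $N\ge2(d+p)$,*
$$\mathbb E(\tau_e^{-p}\mid x_N)^{1/p}\le C\frac{1+|Ae|}{\sqrt N},\qquad \mathbb E(\sigma^{-p}\mid x_N)^{1/p}\le C\frac{1+\|A\|}{\sqrt N},$$
*where $C$ depends only on $p,d,B$.*

*Proof.* Condition on $x_N$ and on the components of $x_1,\dots,x_{N-1}$ orthogonal to $e$. Then $\xi=Xe$ is Gaussian. With $\xi_0=\xi_N=0$, its precision form is
$$\sum_{t=0}^{N-1}|B^{-1}(\xi_{t+1}e-\xi_tAe)|^2\le\gamma^{-2}|\xi|^2,\qquad\gamma^{-1}=\|B^{-1}\|(1+|Ae|).$$
Its covariance is therefore at least $\gamma^2I$. The space $X(e^\perp)$ is fixed by the conditioning and has codimension at least $N-d$. By Anderson's inequality, $\tau_e^2$ stochastically dominates $\gamma^2\chi^2_{N-d}$. This proves the first bound. The second follows from $\sigma^{-2}\le\operatorname{tr}S^{-1}=\sum_i\tau_{e_i}^{-2}$. ∎

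In particular, for fixed $A$, every moment of $|\Delta|$ is bounded for large $N$.

Let $m_\lambda$ be the algebraic multiplicity of an eigenvalue $\lambda$. Put $\beta_\lambda=1$ if $\lambda$ is real and $\beta_\lambda=2$ otherwise. Set $\theta_\lambda=\beta_\lambda/m_\lambda$ if $\lambda$ has geometric multiplicity one, and $\theta_\lambda=0$ otherwise. Define
$$r_N(\lambda)=\begin{cases}N^{-1},&|\lambda|<1,\\ N^{-2},&|\lambda|=1,\\ (\sqrt N|\lambda|^{-N})^{\theta_\lambda},&|\lambda|>1.\end{cases}$$

**Theorem 2.2.** *For every $A\in\mathbb R^{d\times d}$ and every invertible $B$,*
$$\mathcal E_2(\hat A_{\rm LS},A)\simeq\max_{\lambda\in\operatorname{spec}A}r_N(\lambda).$$

The proof occupies Section 3. To prepare it, let $A$ be purely unstable. Solving (1.1) backwards gives
$$x_t=A^tZ-y_t,\qquad Z=A^{-N}x_N=\sum_{k=0}^{N-1}A^{-k-1}w_k,\qquad y_t=\sum_{k=t}^{N-1}A^{t-k-1}w_k.$$
Write $X=K-Y$ accordingly, and put $\kappa=s_{\min}(K)$. The columns of the Krylov matrix $K$ belong to the deterministic space
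$$\mathcal V=\{(\operatorname{tr}(MA^{t-N}))_{t=1}^{N-1}:M\in\mathbb R^{d\times d}\},$$
which has dimension at most $d$ by Cayley–Hamilton. Let the columns of $V$ be an orthonormal basis of $\mathcal V$.

Call a family of matrices *uniformly unstable* if it satisfies $\|A\|\le C$ and $\|A^{-j}\|\le Ce^{-cj}$ for all $j\ge0$. A small neighbourhood of a purely unstable matrix is such a family. On such a family, $\operatorname{Cov}Z\simeq I$, and the linear map $\mathsf m(z)=\mathbb E(w\mid Z=z)$, where $w=(w_0,\dots,w_{N-1})$, has bounded norm. Given $Z=z$, the noise has the law of $w+\mathsf m(z-Z)$. Together with Young's convolution inequality, this yields
$$|Y|\lesssim|W|,\qquad \mathbb E(|W|^p\mid Z)^{1/p}\lesssim\sqrt N+|Z|,\qquad \mathbb E(|V^*W|^p\mid Z)^{1/p}\lesssim1+|Z|. \tag{2.2}$$

The next two propositions are proved in Appendix A. The first reduces the risk to the law of $\kappa$, and the second describes that law.

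**Proposition 2.3.** *(a) On a uniformly unstable family,*
$$\mathbb E(|\Delta|^2\mid Z)\lesssim(1+|Z|)^8\Big(\frac1{\kappa^2+N}+\frac{N^2}{(\kappa^2+N)^2}\Big).$$
*(b) For fixed purely unstable $A$ and fixed $M$, we have $\mathbb P(|\Delta|\ge c\mid Z)\ge1/2$ on $\{|Z|\le M,\ \kappa\le\sqrt N\}$.*

**Proposition 2.4.** *Let $A$ be regular and purely unstable, and let $\lambda$ range over its eigenvalues. Put*
$$\Lambda_N(a)=\max_\lambda N^{\mathbf 1\{\theta_\lambda=2\}}(a|\lambda|^{-N})^{\theta_\lambda}.$$
*The following hold uniformly for $|A'-A|\le1/N$, with $Z$ and $\kappa$ defined from $A'$.*

*(a) For $\sqrt N\le a\le N^2$,*
$$\mathbb E_{A'}\frac{(1+|Z|)^8a^4}{(\kappa^2+a^2)^2}\lesssim\max_\lambda(a|\lambda|^{-N})^{\theta_\lambda},\qquad \mathbb E_{A'}\frac{(1+|Z|)^8a^2}{\kappa^2+a^2}\lesssim\Lambda_N(a).$$

*(b) There is a constant $M$ such that, if $A'$ is also a polynomial in $A$,*
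$$\mathbb P_{A'}(\kappa\le u,\ |Z|\le M)\gtrsim(u|\lambda|^{-N})^{\theta_\lambda}\qquad\text{for }0<u\le|\lambda|^{N/2}.$$

## 3. Specific bounds for each spectral type

We now prove Theorem 2.2.

### Case 1: The matrix $A$ is purely unstable

Suppose $A$ is regular. Parts (a) of the two propositions, with $a=\sqrt N$, give the upper bound, since $N^{-1}\Lambda_N(\sqrt N)\le\max_\lambda r_N(\lambda)$. Parts (b), with $u=\sqrt N$, give the lower bound.

If $A$ is not regular, it has no cyclic vector, so $\kappa=0$. The risk is bounded below by Proposition 2.3(b) and above by Lemma 2.1.

### Case 2: The matrix $A$ has a stable or limit stable part

Least squares is equivariant under a change of basis, which alters the risk by bounded factors. We may thus assume $A=\operatorname{diag}(A_0,A_1)$, where $A_0$ has no unstable eigenvalue and $A_1$ is purely unstable or absent. Write $X=[U,K-Y]$, with $K,Y,V,\kappa$ referring to the subsystem $A_1$.

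Put $\Psi=\mathbb EU^*U$ and $\bar U=U\Psi^{-1/2}$. By Lemma C.1, $\|\Psi^{-1}\|\simeq N^{-1}$ if $A$ has a stable eigenvalue, and $\|\Psi^{-1}\|\simeq N^{-2}$ otherwise. The same lemma shows that
$$|\bar U|,\quad|\bar U^*W|,\quad1/s_{\min}(\bar U),\quad\sqrt N|V^*\bar U|\quad\text{are bounded in every }L_p. \tag{3.1}$$

**Irregular matrices.** Here $\kappa=0$. By (3.1), the projection $P$ onto the range of $[\bar U,V]$ satisfies $|PW|=O_{\mathbb P}(1)$. Lemma A.1 and (A.1) give $|\Delta|\ge c$ with probability tending to one. With Lemma 2.1, the risk has order one.

**Regular matrices: upper bound.** By Proposition 2.4(a), $\mathbb P(\kappa<N^2)$ is exponentially small. On $\{\kappa\ge N^2\}$, set
$$D=\operatorname{diag}(\Psi^{-1/2},(K^*K)^{-1/2}),\qquad XD=[\bar U,\bar K-\bar Y].$$
The columns of $\bar K$ are orthonormal and lie in $\mathcal V$, and $|\bar Y|\le|Y|/N^2$. Hence, on this event, $(XD)^*W$ is bounded in every $L_p$, and
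$$DSD=\operatorname{diag}(\bar U^*\bar U,I)+\Xi,\qquad|\Xi|_{L_p}\lesssim N^{-1/2}.$$
The event $\{\kappa\ge N^2,\ 2\|\Xi\|\le s_{\min}(\bar U)^2\}$ therefore has probability $1-O(N^{-k})$ for every $k$. On it, the identity
$$\Delta^*=D(DSD)^{-1}(XD)^*W \tag{3.2}$$
and (3.1) bound the contribution to the risk by $C\|\Psi^{-1}\|$. The complement is negligible by Cauchy–Schwarz, since $\mathbb E|\Delta|^4\le C$.

**Regular matrices: lower bound.** By (3.2), the upper left block of $\Delta$ equals the least squares error of the subsystem $A_0$, up to $o_{\mathbb P}(\|\Psi^{-1/2}\|)$. It suffices to take $A=A_0$ and show that $|\Delta|\gtrsim\|\Psi^{-1/2}\|$ with probability bounded below.

Suppose first that there is a stable eigenvalue. Split $A=\operatorname{diag}(A_s,A_l)$ into stable and limit stable parts, and write $U=[U_s,U_l]$ and $\Delta=[\Delta_s,\Delta_l]$. Since $\Psi\simeq\operatorname{diag}(\Psi_s,\Psi_l)$, (3.1) gives $\Delta_l\Psi_l^{1/2}=O_{\mathbb P}(1)$.

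We also have $\Psi_l^{-1/2}U_l^*U_s=O_{\mathbb P}(1)$. Indeed, its mean is
$$\Psi_l^{-1/2}\sum_{t<N}\sum_{j<t}A_l^j\Sigma_{ls}A_s^{*j}=O(1).$$
Each entry has the form $\langle T_1\varepsilon,T_2\varepsilon\rangle$ with $|T_1|=1$ and $\|T_2\|\le C$, so it has bounded variance. The normal equations now give
$$\Delta_sU_s^*U_s=W^*U_s+O_{\mathbb P}(1).$$
Here $U_s^*U_s=O_{\mathbb P}(N)$ and $\mathbb E|W^*U_s|^2=\operatorname{tr}\Sigma\operatorname{tr}\Psi_s\gtrsim N$. Gaussian hypercontractivity and the Paley–Zygmund inequality give $|\Delta|\gtrsim N^{-1/2}$ with probability bounded below.

Finally, suppose that all eigenvalues have modulus one. We have
$$\hat A_{\rm LS}S\hat A_{\rm LS}^*=X_+^*\Pi X_+\le S+x_Nx_N^*-W^*(I-\Pi)W.$$
Since $\det M\le e^{\operatorname{tr}M-d}$ for $M\ge0$,
$$(\det\hat A_{\rm LS})^2\le\exp\big(x_N^*S^{-1}x_N-\operatorname{tr}(S^{-1}W^*(I-\Pi)W)\big). \tag{3.3}$$
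By (3.1), $|\Pi W|=O_{\mathbb P}(1)$. Thus $W^*(I-\Pi)W\ge cNI$ with probability tending to one.

Let $\Gamma_N=\operatorname{Cov}x_N$. The event $|\Gamma_N^{-1/2}x_N|\le\epsilon$ has probability at least $c\epsilon^d$. By (3.1), all singular values of $\bar U$ lie in $[\epsilon^{1/4},\epsilon^{-1/4}]$ outside an event of probability $C\epsilon^{d+1}$. For small fixed $\epsilon$, these three events hold together with probability bounded below.

Since $\Psi\simeq N\Gamma_N$, the exponent in (3.3) is then at most $(C\epsilon^{3/2}-c\epsilon^{1/2})/N\le-c'/N$. As $|\det A|=1$ and the determinant is locally Lipschitz, $|\Delta|\gtrsim1/N$. ∎

## 4. Minimax bounds: the observed information inequality

Bayesian bounds that invert the information before averaging over the parameter appear in [1, 4]. We need to invert it before averaging over the data. The quadratic log-likelihood allows a short direct argument.

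**Proposition 4.1.** *Let $\mathcal H$ be a $k$-dimensional space of matrices, and set*
$$\mathcal B=\{A+H:H\in\mathcal H,\ |H|\le r\},\qquad \iota=\min_{H\in\mathcal H,\,|H|=1}\sum_{t=1}^{N-1}|B^{-1}Hx_t|^2.$$
*For all $A$, $N$ and $r>0$,*
$$\mathcal E_2(\mathcal B)\ge\frac1{20}\inf_{A'\in\mathcal B}\mathbb E_{A'}\frac1{\iota+4k^2/r^2}.$$

*Proof.* Fix the data. Let $G$ be a minimizing direction, scaled so that $|G|^2=(\iota+4k^2/r^2)^{-1}$. For every $A'$,
$$f_{A'+G}f_{A'-G}=f_{A'}^2e^{-\iota|G|^2}\ge e^{-1}f_{A'}^2.$$
One factor on the left is thus at least $e^{-1/2}f_{A'}$. Consequently, for any estimator,
$$\sum_{j=-1}^1|\hat A-A'-jG|^2f_{A'+jG}\ge\tfrac12e^{-1/2}|G|^2f_{A'}.$$
Integrate $A'$ over the concentric ball of radius $r(1-1/(2k))$. This ball has at least half the volume of $\mathcal B$, and its translates by $\pm G$ lie in $\mathcal B$. Integrating next over the data gives the claim with constant $e^{-1/2}/12>1/20$. ∎

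**Theorem 4.2.** *If $A$ is regular and purely unstable, then*
$$\mathcal E_2(\{A':|A'-A|\le1/N\})\simeq N^{-2}\Lambda_N(N)=\max_\lambda\begin{cases}N^{\theta_\lambda-2}|\lambda|^{-\theta_\lambda N},&\theta_\lambda<2,\\ N|\lambda|^{-2N},&\theta_\lambda=2.\end{cases}$$

*Proof.* For the upper bound, project $\hat A_{\rm LS}$ onto the ball. Use the diameter when $\kappa\le N$ and Proposition 2.3(a) otherwise. The risk conditional on $Z$ is then at most $C(1+|Z|)^8/(\kappa^2+N^2)$, and Proposition 2.4(a) applies.

For the lower bound, use Proposition 4.1 with $r=1/N$ and with $\mathcal H$ the space of real polynomials in $A$. By (A.2), under $A'\in\mathcal B$ there is a polynomial $H$ in $A'$ such that $|KH^*|\le C$ and $|H|\simeq1/\kappa$. Hence $\iota\lesssim\kappa^2+|Y|^2$. Conditional Jensen and (2.2) give
$$\mathbb E_{A'}\frac1{\iota+CN^2}\gtrsim\mathbb E_{A'}\frac{\mathbf 1\{|Z|\le M\}}{\kappa^2+N^2}\gtrsim\int_N^{|\lambda|^{N/2}}u^{-3}(u|\lambda|^{-N})^{\theta_\lambda}\,du \tag{4.1}$$
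for each $\lambda$, where the last step uses Proposition 2.4(b). Evaluating the integral finishes the proof. ∎

**Theorem 4.3.** *Let $B$ be invertible.*

*(a) If $d=1$ and $s>1$, then $\mathcal E_2(\mathcal C_s)\simeq N^{-1}s^{-N}$.*

*(b) If $d=2$ and $s>1$, then $\mathcal E_2(\mathcal C_s)\simeq N^{-3/4}s^{-N/2}$.*

*(c) If $d\ge3$, $L>s\ge0$ and $L+s>2$, then for every $N\ge1$,*
$$\mathcal E_2(\{A\in\mathcal C_s:\|A\|\le L\})\ge\frac1{160}\Big(\frac N{(L+s)^2-4}+\frac8{(L-s)^2}\Big)^{-1}.$$
*In particular, $\mathcal E_2(\mathcal C_s)=\infty$ for all $s\ge0$ and all $N$.*

*Proof of (a).* The lower bound follows from Proposition 4.1 on $[s,s+1/N]$ and (4.1) with $A=s$.

For the upper bound, rescale so that $B=1$. Estimate $A$ by $x_N/x_{N-1}$ if $|x_{N-1}|\ge N$, and by $s\operatorname{sign}(\sum_tx_tx_{t+1})$ otherwise. The density of $x_{N-1}$ is at most $|A|^{2-N}$. A wrong sign implies $f_{-A}\ge f_A$, an event of probability at most
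$$\int\sqrt{f_Af_{-A}}=(1+A^2)^{-(N-1)/2}.$$
The risk is therefore at most
$$2|A|^{2-N}\big(N^{-1}+N(|A|-s)^2\big)+4A^2(1+A^2)^{-(N-1)/2}.$$
Write $|A|=s(1+h)$ and use $h^2(1+h)^{2-N}\le\binom{N-2}2^{-1}$. The bound is $O(N^{-1}s^{-N})$, uniformly in $h\ge0$. ∎

*Proof of (b), lower bound.* We compare nearly scalar matrices with Jordan blocks pointing in exponentially many directions. The cost of adapting between them is analogous to that in the constrained risk inequality of Brown and Low [5].

Let $R$ be rotation by $\pi/2$. For a unit vector $v$, put $J_v=v(Rv)^*$. Consider the families
$$A_{\lambda,v}=\lambda I+J_v/N,\qquad\lambda\in I_1=[s+2/N,s+3/N],$$
$$A'_{\mu,\eta}=\mu I+\eta R,\qquad\mu\in[s+1/N,s+4/N],\quad|\eta|\le N^2s^{-N}.$$
Both lie in $\mathcal C_s$. Comparing symmetric traceless parts shows that their distance is at least $1/(\sqrt2N)$. Let $\bar f_0$ be the uniform mixture of the densities of the second family.

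Put $\phi=\gamma N^{5/4}s^{-N/2}$, with $\gamma\in(0,1)$ to be chosen. With $Z$ and $W$ computed from $A_{\lambda,v}$, define
$$\Omega_{\lambda,v}=\{1\le\langle v,Z\rangle\le2,\ |\langle Rv,Z\rangle|\le\phi,\ |W|\le C_0\sqrt N\}.$$
By (2.2), this event has probability at least $c\phi$ under $A_{\lambda,v}$ when $C_0$ is large.

Fix a trajectory in $\Omega_{\lambda,v}$. We have
$$A_{\lambda,v}^tZ=\lambda^tZ+t\lambda^{t-1}N^{-1}\langle Rv,Z\rangle v.$$
Thus the angle $\alpha$ from $v$ to $x_N$ satisfies $|\alpha|\le2\phi$. Subtracting $\lambda^{t-N}x_N$ also shows that
$$\operatorname{dist}(A_{\lambda,v}^tZ,\mathbb Rx_N)\le2\lambda^{t-1}(N-t)\phi^2/N.$$
Together with $|Y|\lesssim\sqrt N$, this gives
$$\Big(\sum_{t<N}\operatorname{dist}(x_t,\mathbb Rx_N)^2\Big)^{1/2}\lesssim\gamma^2N^{3/2}+\sqrt N,\qquad|X|\lesssim s^N. \tag{4.2}$$

Set $a=\sin\alpha\cos\alpha/N$ and $b=-\sin^2\alpha/N$. The matrix $aI+bR-J_v/N$ annihilates $x_N$ and has operator norm at most $2/N$. Also $|b|\le4N^{3/2}s^{-N}$. For $|\eta-b|\le s^{-N}$, the matrix $A'=A'_{\lambda+a,\eta}$ therefore belongs to the second family, and (4.2) gives
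$$T:=|X(A'-A_{\lambda,v})^*|\lesssim\gamma^2\sqrt N+1.$$
For small fixed $\gamma$ and large $N$, it follows that
$$\log(f_{A'}/f_{A_{\lambda,v}})\ge-C|W|T-CT^2\ge-\tfrac N4\log s.$$
The numbers $a,b$ depend on the data and on $v$, but not on $\lambda$. Integration over $\lambda$ and $\eta$ thus yields the pointwise bound
$$\bar f_0\ge\frac{s^{-N/4}}{3N^2}\,g_v,\qquad g_v=N\int_{I_1}f_{A_{\lambda,v}}\mathbf 1_{\Omega_{\lambda,v}}\,d\lambda.$$

Choose $n=\lceil3N^2s^{N/4}\rceil$ equally spaced unit vectors $v_j$. Their angular spacing exceeds $4\phi$, so the $g_{v_j}$ have disjoint supports. Hence $g=n^{-1}\sum_jg_{v_j}\le\bar f_0$. We also have $g\le\bar f_1$, the uniform mixture over $\lambda\in I_1$ and $j$.

The squared distances from any estimate to the two families sum to at least $1/(4N^2)$. Adding the two Bayes risks gives
$$2\mathcal E_2(\mathcal C_s)\ge\frac1{4N^2}\int g\gtrsim\frac\phi{N^2}\simeq N^{-3/4}s^{-N/2}.\qquad∎$$

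*Proof of (b), upper bound.* For a large constant $C_1=C_1(s,B)\ge1$, put
$$\hat\mu=\frac{\langle X_+,X\rangle}{|X|^2},\qquad\varrho=C_1\sqrt N(\sigma^{-1}+\sigma^{-2}),\qquad \hat A=\begin{cases}\hat\mu I,&|\hat A_{\rm LS}-\hat\mu I|\le2\varrho,\\ \hat A_{\rm LS},&\text{otherwise.}\end{cases}$$

On $\{|W|/\sigma>\varrho\}$ we have $|W|>C_1\sqrt N$ and $1/\sigma\le|W|$. The error is then at most $|\Delta|+2\varrho\le3|W|^2$. By Gaussian concentration, this event contributes $O(s^{-N})$ to the risk if $C_1$ is large.

On the complement, $|\Delta|\le\varrho$, and either branch gives $|\hat A-A|\le3\min(\varrho,|\hat\mu I-A|)$. With $\delta=|A-\frac12(\operatorname{tr}A)I|$, we have $|\hat\mu I-A|\le3\delta+2|W|/|X|$.

Uniformly on $\mathcal C_s$, the density of $x_{N-2}$ is at most $Cs^{-2N}$, and the conditional density of $x_{N-1}$ is bounded. Keeping only these two rows of $X$,
$$\mathbb E|X|^{-3}\lesssim s^{-2N}\int_{\mathbb R^2}\min(|x|^{-3},|x|^{-1})\,dx\lesssim s^{-2N}.$$
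Hölder's inequality gives $\mathbb E(|W|^2/|X|^2)\lesssim Ns^{-4N/3}$. The proof is completed by the following estimate, established in Appendix B:
$$\sup_{A\in\mathcal C_s}\mathbb E_A\min(\varrho,\delta)^2\lesssim N^{-3/4}s^{-N/2}. \tag{4.3}$$
∎

*Proof of (c).* Take orthonormal eigenvectors $e_1,e_2,e_3$ of $\Sigma$, with $e_3$ belonging to its largest eigenvalue. Apply Proposition 4.1 with
$$A=\lambda I,\qquad\lambda=\frac{L+s}2,\qquad r=\frac{L-s}2,\qquad\mathcal H=\{e_3h^*:h\in\operatorname{span}(e_1,e_2)\}.$$
Every matrix in $\mathcal B$ has its singular values in $[s,L]$. Under each of them, the projection $z_t$ of $x_t$ onto $\operatorname{span}(e_1,e_2)$ satisfies $z_{t+1}=\lambda z_t+w_t'$, where $\mathbb E|w_t'|^2\le2\|\Sigma\|$.

Choose a unit vector $h$ in this plane orthogonal to $z_N$. Then $h^*z_t=-\sum_{k=t}^{N-1}\lambda^{t-k-1}h^*w_k'$. Since $|B^{-1}e_3|^2=1/\|\Sigma\|$,
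$$\mathbb E\iota\le\frac1{\|\Sigma\|}\sum_{t<N}\mathbb E\Big|\sum_{k=t}^{N-1}\lambda^{t-k-1}w_k'\Big|^2\le\frac{2N}{\lambda^2-1}.$$
Jensen's inequality gives the stated bound. Letting $L\to\infty$ gives the last assertion. ∎

## Appendix A: Proof of the main probabilistic inequalities

We use the decomposition $X=[U,K-Y]$, where $U$ may be absent.

**Lemma A.1.** *Let $P$ be an orthogonal projection whose range contains the columns of $U$ and $K$. Suppose that*
$$\kappa\le\sqrt N,\qquad|W|+|Y|\le C\sqrt N,\qquad s_{\min}(W^*Y)\ge cN,\qquad|PW|\le N^{1/4}.$$
*Then $|\Delta|\ge c'>0$ for large $N$, where $c'$ depends only on $c,C$.*

*Proof.* Take a unit vector $u$ with $|Ku|\le\sqrt N$. The vector $\xi=(K-Y)u$ lies in the range of $X$. It satisfies $|\xi|\lesssim\sqrt N$ and $|W^*\xi|\ge cN-N^{3/4}$. Hence $|\Pi W|^2\gtrsim N$. On the other hand, (2.1) gives
$$|\Pi W|^2=\langle PW,\Pi W\rangle+\langle W,(I-P)X\Delta^*\rangle\le N^{1/4}|W|+|W||Y||\Delta|.$$
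Comparing the two bounds proves the claim. ∎

Let $A_1$ be the unstable block of $A$, and let $\Sigma_{\cdot1}$ be the corresponding block column of $\Sigma$. Then $\mathbb EW^*Y=(N-1)\Sigma_{\cdot1}(A_1^*)^{-1}$. Each entry of $W^*Y$ is a Gaussian quadratic form of bounded operator norm, so its variance is $O(N)$. Thus
$$N^{-1}W^*Y\longrightarrow\Sigma_{\cdot1}(A_1^*)^{-1}\quad\text{in probability}, \tag{A.1}$$
and the limit has full column rank.

*Proof of Proposition 2.3.* Let $P=VV^*$. Since $(I-P)X=-(I-P)Y$,
$$|\Delta|\le\frac{|PW|}\sigma+\frac{|W||Y|}{\sigma^2},\qquad\frac{\kappa+\sqrt N}\sigma\le1+\frac{|Y|+\sqrt N}\sigma.$$
By Lemma 2.1 and (2.2), the last ratio has conditional $L_p$ norm at most $C(1+|Z|)$. Hölder's inequality and (2.2) prove (a).

For (b), realize the law given $Z=z$ by the shift $\mathsf m(z-Z)$. Uniformly in $|z|\le M$, this changes $W$ and $Y$ by $O_{\mathbb P}(1)$, and $W^*Y$ by $O_{\mathbb P}(\sqrt N)$. Therefore (A.1) remains valid, and the last three hypotheses of Lemma A.1 hold with conditional probability tending to one. ∎

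*Proof of Proposition 2.4.* Fix a cyclic vector $v_0$ of $A$. For $A'$ near $A$, the vectors $v_0,\dots,A'^{\,d-1}v_0$ form a uniformly well conditioned basis. Write $Z=q(A')v_0$, with $q$ a real polynomial of degree less than $d$. Its coefficient vector is centred Gaussian with covariance $\simeq I$, and $|q|\simeq|Z|$.

Put $h(z)=z^{-N}/q(z)$. Almost surely, $H=h(A')$ is a well defined real polynomial in $A'$. The columns of $HK^*$ are $A'^{-j}v_0$, for $1\le j\le N-1$. All singular values of this matrix are $\simeq1$, so
$$|KH^*|\le C,\qquad\kappa\simeq\|H\|^{-1}. \tag{A.2}$$

**Part (a).** Fix $\lambda$, and write $m=m_\lambda$ and $\beta=\beta_\lambda$. The matrix $A'$ has a cluster of eigenvalues $\mu_1,\dots,\mu_m=\lambda+o(1)$. The Riesz projection $E_\lambda$ of this cluster is analytic in $A'$. In particular it is bounded, and $\sum_i\mu_i=\operatorname{tr}(A'E_\lambda)=m\lambda+O(1/N)$. Newton's interpolation formula gives
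$$HE_\lambda=\sum_{k=1}^mh[\mu_1,\dots,\mu_k]\prod_{i<k}(A'-\mu_iI)E_\lambda,$$
where brackets denote divided differences.

Let $\epsilon=\min_i|q(\mu_i)|/(1+|q|)$, so that $\epsilon\le C$. Leibniz's rule applied to $q\cdot(1/q)=1$ shows, by induction, that a divided difference of $1/q$ on $k$ of these nodes is at most $C\epsilon^{-k}$.

Let $b$ be the maximum of $|z|^{-N}$ on the convex hull of the cluster. By the Hermite–Genocchi formula, a divided difference of $z^{-N}$ on $j$ nodes is at most $CbN^{j-1}$. Hence a divided difference of $h$ on $k$ nodes is at most
$$Cb\sum_{j=1}^kN^{j-1}\epsilon^{-(k-j+1)}.$$

If the cluster has diameter at most $1/N$, all its points are within $C/N$ of $\lambda$, so $b\lesssim|\lambda|^{-N}$. Otherwise $b\le e^{o(N)}|\lambda|^{-N}$ and two nodes are more than $1/N$ apart. The recursion for divided differences then bounds the one on $m$ nodes by $N$ times the sum of the moduli of two on $m-1$ nodes. In both cases,
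$$\|HE_\lambda\|\le|\lambda|^{-N}\big(C\epsilon^{-m}+\mathbf 1\{m\ge2\}e^{o(N)}\epsilon^{-(m-1/2)}\big).$$
Here we used $\epsilon\le C$ to replace the power $m-1$ by $m-1/2$.

Lemma C.2 gives $\mathbb E[(1+|Z|)^8;\epsilon\le y]\lesssim y^\beta$. Apply it to $q\mapsto\operatorname{Re}q(\mu_i)$ if $\beta=1$, and to $q\mapsto q(\mu_i)\in\mathbb R^2$ if $\beta=2$. By (A.2), the bounded function $F(u)=\mathbb E[(1+|Z|)^8;\kappa\le u]$ satisfies
$$F(u)\le C\sum_\lambda\min\{1,(u|\lambda|^{-N})^{\theta_\lambda}\}+e^{o(N)}\sum_{m_\lambda\ge2}(u|\lambda|^{-N})^{\theta_\lambda'},$$
where $\theta_\lambda'=\beta_\lambda/(m_\lambda-1/2)\in(\theta_\lambda,2)$.

The expectations in (a) equal $\int_0^\infty|\psi'(u)|F(u)\,du$, with $\psi(u)=a^4/(u^2+a^2)^2$ and $\psi(u)=a^2/(u^2+a^2)$ respectively. We have $\int|\psi'|u^\theta\,du\lesssim a^\theta$ for the exponents above, except for the second function with $\theta=2$. In that case the truncation at $u=|\lambda|^N$ gives an extra factor $O(N)$. The terms with $\theta'_\lambda$ are exponentially smaller than those with $\theta_\lambda$. This proves (a).

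**Part (b).** Now $A'$ has an eigenvalue $\lambda'=\lambda+O(1/N)$ of multiplicity $m$, which is real exactly when $\lambda$ is. Let $\tilde h$ be the Hermite interpolant of $h$, of degree less than $d$, on the spectrum of $A'$. Then
$$\|H\|\gtrsim|\tilde h(A')v_0|\gtrsim|\tilde h|\gtrsim|h^{(m-1)}(\lambda')|.$$
Consider the event
$$|Z|\le M,\qquad|q(\lambda')|\le c_0(u|\lambda|^{-N})^{1/m},\qquad|q'(\lambda')|\ge1\ \text{ if }m\ge2.$$
Since $d\ge\beta m$, Hermite interpolation shows that the values of $q$ and $q'$ appearing here form a uniformly nondegenerate Gaussian vector. For large fixed $M$, the event has probability at least $c\,c_0^\beta(u|\lambda|^{-N})^{\beta/m}$.

On this event, $q(\lambda')$ is exponentially small, and
$$h^{(m-1)}(\lambda')=\lambda'^{-N}\frac{(m-1)!\,(-q'(\lambda'))^{m-1}}{q(\lambda')^m}\big(1+O(N^{m-1}|q(\lambda')|)\big).$$
Thus $\kappa\le Cc_0^mu\le u$ for small fixed $c_0$. ∎

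## Appendix B: Proof of the two-dimensional estimate

We prove (4.3). All constants here are uniform over $A\in\mathcal C_s$, and we may assume $\delta>0$.

Order the eigenvalues so that $\nu:=|\lambda_1|\le|\lambda_2|$. Then
$$\nu\ge s,\qquad\|A\|\le\nu|\lambda_2|,\qquad\|A\|\le\nu+2\delta. \tag{B.1}$$
The contraction $F=sA^{-1}$ has a Schur form $\begin{pmatrix}a_1&\omega\\0&a_2\end{pmatrix}$, with $a_i=s/\lambda_i$. Put $g=1-|a_1|$. The inequality $\det(I-F^*F)\ge0$ and the triangular form give
$$|\omega|^2\le(1-|a_1|^2)(1-|a_2|^2)\le4g(g+|a_1-a_2|),\qquad\|F^k\|\le|a_1|^k+k|\omega||a_1|^{k-1}. \tag{B.2}$$
Set $\vartheta=1$ if $|a_1-a_2|\ge g$, and $\vartheta=1/2$ otherwise. When $\vartheta=1$, we have $|\omega|\le3|a_1-a_2|$. Since $A$ is not scalar, it then has two uniformly independent unit eigenvectors.

**Step 1: a small ball bound.** With $k=N-3$, we claim that
$$\mathbb P(\sigma\le u)\lesssim\Big(\frac{1+u}G\Big)^\vartheta,\qquad G=\frac{\delta\,s_{\min}(A^k)}{\|A\|}. \tag{B.3}$$
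Write $x_{N-2}=A^k\zeta$, where $\operatorname{Cov}\zeta\simeq I$. The quadratic form
$$Q(z)=\det[z,Az]=A_{21}z_1^2+(A_{22}-A_{11})z_1z_2-A_{12}z_2^2$$
has coefficients of norm $\simeq\delta$. It factors as $\gamma\ell_1\ell_2$, where $|\gamma|\gtrsim\delta$ and the $\ell_i$ are complex unit linear forms vanishing on the eigenvectors. Since $Q(A^k\zeta)=(\det A)^kQ(\zeta)$,
$$\sigma_0:=s_{\min}[x_{N-2},Ax_{N-2}]\ge\frac{|\det A|^k|Q(\zeta)|}{2\|A\|\|A^k\||\zeta|}\gtrsim G\frac{|\ell_1(\zeta)\ell_2(\zeta)|}{|\zeta|}.$$

If the last fraction is at most $y$, then $|\ell_i(\zeta)|\le\sqrt y(1+|\zeta|)$ for some $i$. When $\vartheta=1$, we have $\max_i|\ell_i(\zeta)|\gtrsim|\zeta|$, so in fact $|\ell_i(\zeta)|\lesssim y$ for some $i$. Lemma C.2, applied to the real or imaginary part of $\ell_i$, gives $\mathbb P(\sigma_0\le u)\lesssim(u/G)^\vartheta$.

Finally, $\sigma\ge\sigma_0-|w_{N-2}|$, and $w_{N-2}$ is independent of $\sigma_0$. This proves (B.3).

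When $\delta$ is bounded by a constant, $\min(\varrho,\delta)\lesssim\min(\sqrt N/\sigma,\delta)$. Integrating (B.3) then gives
$$\mathbb E\min(\varrho,\delta)^2\lesssim\delta^2\Big(\frac{\sqrt N}{\delta G}\Big)^\vartheta. \tag{B.4}$$

**Step 2: negative moments free of the larger eigenvalue.** For each fixed $p\ge1$, we claim that
$$|\sigma^{-1}|_{L_p}\lesssim\nu^2. \tag{B.5}$$
If $|\lambda_2|\le2\nu$, this follows from Lemma 2.1 and (B.1).

Otherwise the eigenvalues are real, and in an orthonormal basis $A=\begin{pmatrix}\lambda_1&b\\0&\lambda_2\end{pmatrix}$. Put $h=b/(\lambda_2-\lambda_1)$, so that $|h|\le2\nu$. If $X_1,X_2$ are the columns of $X$, then $\tilde X=X_1-hX_2$ and $X_2$ are scalar autoregressions with coefficients $\lambda_1$ and $\lambda_2$.

Hence $\mathbb E|\tilde X|\lesssim\nu^{N-1}$, and the last entry of $X_2$ has standard deviation $\gtrsim|\lambda_2|^{N-2}$. With $T=(\nu|\lambda_2|)^{(N-2)/2}$, the event $\mathcal D=\{|\tilde X|>\nu|X_2|\}$ satisfies
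$$\mathbb P(\mathcal D)\le\mathbb P(|\tilde X|>\nu T)+\mathbb P(|X_2|<T)\lesssim(\nu/|\lambda_2|)^{(N-2)/2}.$$

Off $\mathcal D$, we have $|X|\le4\nu|X_2|$, so
$$\sigma\ge\frac{\sqrt{\det S}}{|X|}=\frac{\tau_{e_1}|X_2|}{|X|}\ge\frac{\tau_{e_1}}{4\nu}.$$
Since $|Ae_1|=\nu$, Lemma 2.1 gives the required bound there. On $\mathcal D$, the same lemma and Cauchy–Schwarz give
$$|\sigma^{-1}\mathbf 1_{\mathcal D}|_{L_p}\lesssim\nu|\lambda_2|(\nu/|\lambda_2|)^{(N-2)/(4p)}\le\nu^2$$
once $N\ge4p+2$.

**Step 3: the critical matrices.** Suppose $|a_1-a_2|<g\le1/4$. Then $|a_1|,|a_2|\ge1/2$ and $|\omega|\le3g$. Inverting the Schur form gives $\|A\|\le C$ and $\delta\lesssim g$. By (B.2),
$$s_{\min}(A^k)\gtrsim\frac{s^Ne^{Ng}}{1+Ng}.$$
Thus (B.4) is at most
$$CN^{1/4}s^{-N/2}\,g(1+Ng)^{1/2}e^{-Ng/2}\lesssim N^{-3/4}s^{-N/2}.$$

**Step 4: all other matrices.** Now either $\vartheta=1$, or $\vartheta=1/2$ and $\nu>4s/3$. In both cases, $\nu^\vartheta\ge\nu^\epsilon s^{1/2+\epsilon}$ for some $\epsilon=\epsilon(s)>0$. By (B.1) and (B.2),
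$$G\ge\min(\delta,1)\frac{\nu^{N-5}}{3N},\qquad\text{and we set}\quad\eta:=\Big(\frac{3N}{\nu^{N-5}}\Big)^\vartheta\le3N\nu^{5-\epsilon N}s^{-(1/2+\epsilon)N}.$$
If $\delta\le1$, then (B.4) is at most $C\sqrt N\eta$. If $\delta>1$, then (B.3), (B.5) and Hölder's inequality give
$$\mathbb E\varrho^2\lesssim N\,\mathbb E\big[\min(1,\sigma^{-2})+\sigma^{-4}\mathbf 1\{\sigma\le1\}\big]\lesssim N(\eta+\nu^8\eta^{1-1/p}).$$
Fix $p$ with $(1/2+\epsilon)(1-1/p)>1/2$. For large $N$ the resulting powers of $\nu$ are negative, so both bounds are exponentially smaller than $s^{-N/2}$, uniformly in $A$. This proves (4.3). ∎

## Appendix C: Technical results

The lower tail argument in the first lemma follows the block small ball method of [15, 16].

**Lemma C.1.** *In Case 2 of Section 3, let $\Gamma_t$ be the covariance at time $t$ of the subsystem $A_0$. Then $\Psi\simeq N\Gamma_N$. Moreover, $\lambda_{\min}(\Psi)\simeq N$ if $A_0$ has a stable eigenvalue, and $\lambda_{\min}(\Psi)\simeq N^2$ otherwise. Finally, (3.1) holds.*

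*Proof.* Up to constants in the Löwner order, we may replace the noise covariance by the identity in a complex Jordan basis. A stable block then has Gramian $\simeq I$.

Write a limit stable block of size $m$ as $\lambda(I+J)$, with $J$ the nilpotent shift. Scale row and column $i$ of its Gramian by $t^{-(m-i+1/2)}$. The result converges to the Gram matrix of the functions $u^{m-i}/(m-i)!$ on $[0,1]$, which is positive definite. So this Gramian is $\simeq\operatorname{diag}(t^{2m-1},\dots,t^3,t)$. It follows that $\Gamma_{2t}\lesssim\Gamma_t$, and the claims about $\Psi=\sum_{t<N}\Gamma_t$ follow.

We have $\mathbb E|\bar U|^2\le d$ and, by martingale orthogonality, $\mathbb E|\bar U^*W|^2\le d\operatorname{tr}\Sigma$. Hypercontractivity bounds their higher moments.

Each row of $\bar U$ has $L_p$ norm $O(N^{-1/2})$. Read backwards in time, the elements of $\mathcal V$ are truncations of sequences in a fixed finite-dimensional subspace of $\ell_1$, each determined by its first $d$ terms. Unit vectors of $\mathcal V$ therefore have bounded $\ell_1$ norm. This gives $|V^*\bar U|_{L_p}\lesssim N^{-1/2}$.

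For the least singular value, fix an integer $k$ and a unit vector $u$. Take $k$ consecutive time blocks of length $\lfloor(N-1)/k\rfloor$. Given the past, each block of $\bar Uu$ is Gaussian, and its covariance has trace at least $c_k$ by the doubling bound on $\Gamma_t$. Any Gaussian vector $\xi$ satisfies
$$\mathbb Ee^{-|\xi|^2/\epsilon^2}\le(1+2\epsilon^{-2}\operatorname{tr}\operatorname{Cov}\xi)^{-1/2}.$$
Iterating over the blocks gives $\mathbb P(|\bar Uu|\le2\epsilon)\le C_k\epsilon^k$. An $\epsilon^2$-net of the sphere now yields, for $\epsilon<1$,
$$\mathbb P(s_{\min}(\bar U)\le\epsilon)\le C_k\epsilon^{k-2d}+\mathbb P(\|\bar U\|>1/\epsilon)\le C_k'\epsilon^{k-2d}.$$
Taking $k>2d+p$ bounds the $p$-th negative moment. ∎

**Lemma C.2.** *Let $\zeta\in\mathbb R^d$ be centred Gaussian with covariance $\simeq I$. Let $T:\mathbb R^d\to\mathbb R^\beta$ be linear with $TT^*\ge cI$. For all $y>0$,*
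$$\mathbb E\big[(1+|\zeta|)^8;\ |T\zeta|\le y(1+|\zeta|)\big]\lesssim y^\beta.$$

*Proof.* In the shell $j\le|\zeta|<j+1$, the event has volume at most $Cy^\beta(j+2)^d$, and the density is at most $Ce^{-cj^2}$. Multiply by $(j+2)^8$ and sum over $j\ge0$. ∎
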